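# The Gain of Dynamic over Static Memory Bandwidth Regulation under a Common Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-core memory budgets can be fixed once or re-assigned over time. Experiments favor re-assignment, but they compare heuristics, and do not tell how far the best memory schedule can be ahead of the best static assignment.

In this paper, we study this gain in the round-robin stall model of Agrawal, Mancuso, Pellizzoni and Fohler, for partitions that share one deadline. We measure it as a ratio of major cycle lengths, in the limit where rounding is negligible. With one partition per core, the largest gain is exactly $1$ on two cores, $5/4$ on three, and $2\sqrt m/(\sqrt m+1)$ on $m\ge4$ cores. With any fixed number of partitions per core, it is at most the root $\rho\approx3.146$ of $\rho-\ln\rho=2$. Three partitions per core approach $\rho$ as $m$ grows. We also give an optimal algorithm for static budget assignment, and Liu–Layland-type utilization bounds for static budgets that are tight for unrestricted $m$ and for each $m\le16$.

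## I. Introduction

The cores of an embedded multi-core platform compete for main memory, and a timing guarantee for one core must account for the traffic of all the others. Regulators such as MemGuard [2] limit this traffic by giving each core a budget of memory transactions per period. Agrawal et al. [1] showed how to bound the span of a workload when budgets follow a known time-varying schedule. In their study of Integrated Modular Avionics (IMA) partitions, a dynamic heuristic outperformed two static ones.

A memory schedule has a cost, however. It must be stored, kept synchronized with the CPU schedules, and validated again when one of them changes. A designer would like to know the most it can return.

**Gain of Memory Scheduling:** we ask by what factor the shortest major cycle under **static** budgets can exceed the shortest major cycle under **dynamic** budgets. Two guesses are natural. The first is that nothing is gained when each core runs a single workload, since there is no change in demand to follow. The second is that, when demand does change, the gain grows without bound in the number $m$ of cores, since a schedule can give the whole bandwidth to each core in turn. In the model of [1], both guesses are wrong.

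For partitions that run in a fixed order on fixed cores and are due at the end of the major cycle, we obtain the following results. The constants are stated up to rounding of budgets and periods.

1. We restate the analysis of [1] as a single inequality, and give an algorithm that finds a feasible static assignment whenever one exists.
2. With one partition per core, we determine the largest gain for every $m$. We also show that its supremum over $m$ is $2-1/N$ for schedules with $N$ intervals.
3. With multiple partitions per core, we prove that static budgets suffice if each CPU utilization is at most $u$ and the memory utilization is at most $1-u+u\ln u$. It follows that the gain is at most $\rho\approx3.146$. Both bounds are tight as $m\to\infty$.
4. For $m\le16$, we determine the exact common bound on stall-free core utilization and memory utilization that guarantees static schedulability.

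## II. Background

Consider four cores and a regulation period of 16 slots, each long enough for one transaction. Core 1 needs 3200 slots of execution and 800 transactions. Each of Cores 2–4 needs one slot of execution and 799 transactions.

Under the **static** assignment $(4,4,4,4)$, each transaction of Core 1 can wait for three others, and the major cycle takes 400 periods. Section VI shows that every static assignment needs at least 399.

Now take the **dynamic** schedule that uses $(8,8,0,0)$, $(8,0,8,0)$ and $(8,0,0,8)$ for 100 periods each. Cores 2–4 receive the budget they need, and each transaction of Core 1 waits for at most one other. All cores finish in 300 periods.

No demand changes over time in this example. The schedule helps because round-robin delay depends on how many cores hold a budget at once. With several partitions per core, this effect combines with the familiar benefit of following demand.

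## III. System Model and Assumptions

We adopt the model of [1]. For a vector $y\ge0$, we write $|y|$ for the sum of its entries.

**Regulation Model:** there are $m\ge2$ cores, and a period has $Q>m$ slots. A budget assignment is a vector $q$ of non-negative integers with $|q|=Q$. Suppose that core $i$ performs $r\le q_i$ transactions in a period. Its worst-case stall is $I(r)=\sum_{k\ne i}\min(r,q_k)$ if $r<q_i$, and $I(q_i)=Q-q_i$. The number of slots left for execution is

$$e(r)=Q-r-I(r).\tag{1}$$

Note that $e(q_i)=0$ and $q_i\le e(r)+r\le Q$.

**Memory Schedule:** a schedule fixes offline an assignment $q^t$ for each period $t$. We write $I_t$ and $e_t$ for the resulting curves. An *interval* is a run of periods with the same assignment, and a static schedule has one interval.

**Workload Model:** a partition $(E,\mu)$ needs $E\ge1$ execution slots and $\mu\ge0$ transactions. Nothing is known about their order or about the behavior of other cores. Hence a partition on core $i$ can be unfinished after periods $1,\dots,W$ exactly when there are integers $0\le r_t\le q_i^t$ such that

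$$\sum_t r_t\le\mu,\qquad\sum_t e_t(r_t)\le E,\qquad\text{at least one strictly.}\tag{2}$$

Otherwise the partition *fits* in these periods. Its *span* is the least such $W$.

Taking $r_t=q_i^t$ in (2), and then any $r_t$ with sum $\mu$, shows that a partition that fits satisfies

$$\mu<\sum_t q_i^t,\qquad E+\mu\le WQ.\tag{3}$$

We call the partition $(1,b-1)$ a *transfer of size $b$*. It fits if and only if $\sum_tq_i^t\ge b$.

**Major Cycle:** each core runs a given sequence of at most $n$ partitions in consecutive windows of whole periods, and each partition must fit in its window. The totals on core $i$ are $E_i$ and $\mu_i$, and we assume $\mu_i\ge1$. Let $H_d$ be the least number of periods in which all cores can finish, over all windows and schedules. Let $H_s$ be the same minimum over static schedules.

**Definition 1 (Gain).** The *gain* for $m$ cores and $n$ partitions per core is

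$$G(m,n)=\lim_{k\to\infty}\ \sup\{H_s/H_d:\ \text{systems with }Q\ge k,\ H_d\ge k\}.$$

The limit removes rounding effects. Our upper bounds also give the rounding terms explicitly.

## IV. Pricing Memory Stall

Suppose that a transaction is worth $\lambda\ge1$ execution slots. We call $\lambda$ a *price*. A partition is then worth $E+\lambda\mu$, and we compute the worth that a period is guaranteed to deliver.

For a real vector $y\ge0$, let $K_y(\lambda)$ be the sum of its $\lambda$ largest entries. It is interpolated linearly between integers, and equals $|y|$ once all entries are included. This function is concave and non-decreasing in $\lambda$, and homogeneous and non-decreasing in $y$.

**Definition 2 (Credit).** The *credit* of core $i$ is $h_i(y,\lambda)=\min\big(\lambda y_i,K_y(\lambda)\big)$.

**Lemma 1.** *For every assignment $q$ and price $\lambda$, $\min_{0\le r\le q_i}\big(e(r)+\lambda r\big)=h_i(q,\lambda)$.*

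*Proof.* Let $F(r)=\lambda r+\sum_k\max(q_k-r,0)$. It equals $e(r)+\lambda r$ for $r<q_i$, and is at least $\lambda q_i$ for $r\ge q_i$. The left side is therefore the smaller of $\lambda q_i$ and $\min_{r\in\mathbb N}F(r)$.

Write $K_q(\lambda)=\sum_k\alpha_kq_k$ with $0\le\alpha_k\le1$ and $\sum_k\alpha_k\le\lambda$. This gives $K_q(\lambda)\le F(r)$ for all $r\ge0$. Equality holds when $r$ is the $\lceil\lambda\rceil$-th largest budget, or $r=0$ if $\lambda>m$. ∎

The analysis of [1] uses the concave envelopes $\bar I_t$ of the stall curves. Let $S(W)$ be the maximum of $\sum_{t\le W}\bar I_t(r_t)$ over $0\le r_t\le q_i^t$ with $\sum_tr_t\le\mu$. The monotone iteration of [1] returns the least $W$ with $E+\mu+S(W)\le WQ$.

**Lemma 2.** *Let $c_t(\lambda)=\min_r(e_t(r)+\lambda r)$ be the credit in period $t$, and consider the condition*

$$E+\lambda\mu\le\sum_{t=1}^Wc_t(\lambda)\quad\text{for some }\lambda\ge1.\tag{4}$$

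- *(a) If (4) holds, the partition fits.*
- *(b) If the partition fits, (4) holds with $\max_tc_t(\lambda)$ added to the right side.*
- *(c) Condition (4) is equivalent to $E+\mu+S(W)\le WQ$.*

*Proof.* (a) A solution of (2) would give $\sum_tc_t(\lambda)\le\sum_t(e_t(r_t)+\lambda r_t)<E+\lambda\mu$.

If $\mu>\sum_tq_i^t$, the partition does not fit and both conditions in (c) fail. So assume $\mu\le\sum_tq_i^t$.

Let $\lambda\ge1$ maximize $\sum_tc_t(\lambda)-\lambda\mu$, which is concave, piecewise linear and eventually non-increasing. Let $A_t$ be the set of minimizers of $e_t(r)+\lambda r$. The right derivative gives $\sum_t\min A_t\le\mu$. We also have $\sum_t\max A_t\ge\mu$. For $\lambda>1$ this follows from the left derivative, and for $\lambda=1$ from $q_i^t\in A_t$.

Switch from $\min A_t$ to $\max A_t$ one period at a time. We obtain sequences $r^-$ and $r^+$ of minimizers that agree outside one period $t_0$ and satisfy $\sum_tr^-_t\le\mu\le\sum_tr^+_t$.

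(b) Since the partition fits, $\sum_te_t(r^-_t)\ge E$. Hence

$$E+\lambda\mu\le\sum_t\big(e_t(r^-_t)+\lambda r^+_t\big)\le\sum_tc_t(\lambda)+\lambda r^+_{t_0},$$

and $\lambda r^+_{t_0}\le c_{t_0}(\lambda)$.

(c) At any price, the line $Q-c_t(\lambda)+(\lambda-1)r$ lies above $I_t$, and hence above $\bar I_t$. Thus $S(W)\le WQ-\sum_tc_t(\lambda)+(\lambda-1)\mu$. At the chosen price, the line coincides with $\bar I_t$ between $r^-_t$ and $r^+_t$, so an intermediate sequence with sum $\mu$ attains equality. ∎

Every upper bound on a major cycle below is certified by (4), and every lower bound holds for exact spans. Our results therefore hold both for exact spans and for the spans computed in [1].

**Example:** take $q=(2,2,5,7)$ and the workload $(40,35)$ on Core 3, as in [1]. At price $8/3$, the credit is $40/3$ and the workload is worth $400/3$. This recovers the span of 10 without iteration.

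We next treat the total budgets of a major cycle as real numbers. A vector $y\ge0$ *serves* core $i$ if $E_i+\lambda\mu_i\le h_i(y,\lambda)$ for some price $\lambda$, which may depend on $i$.

**Lemma 3.** *If $y$ serves all cores, then $H_s\le\lceil|y|/(Q-m)\rceil+n-1$. Conversely, if $n=1$ and $q$ is an optimal static assignment, then $(H_s+1)q$ serves all cores.*

*Proof.* Let $W=\lceil|y|/(Q-m)\rceil$. The integers $\lceil y_k/W\rceil$ sum to at most $Q$, so some assignment $q$ has $Wq\ge y$. At the price of its core, a partition fits in $\lceil(E+\lambda\mu)/h_i(q,\lambda)\rceil$ periods. On each core, these numbers sum to less than $W+n$. The converse is Lemma 2(b). ∎

## V. Optimal Static Memory Budget

In this section, we compute the baseline against which the gain is measured. Fix a major cycle $H$. A core *passes* under $q$ if the spans of its partitions sum to at most $H$. We temporarily allow $|q|\le Q$, for which Equation 1 and Lemma 2 remain valid.

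The key observation is that a core is unaffected by the growth of budgets that are already at least its own.

**Lemma 4.** *Let $|q|,|q'|\le Q$ and $q'_i\ge q_i$. Suppose that every $k\ne i$ has $q'_k\le q_k$ or $q_k\ge q_i$. If core $i$ passes under $q$, it passes under $q'$.*

*Proof.* Let $e'$ be the curve under $q'$. For $r'\le q'_i$, put $r=\min(r',q_i)$. Then $r\le r'$ and $e(r)\le e'(r')$. Hence any solution of (2) under $q'$ gives one under $q$, and the credit under $q'$ is no smaller. ∎

Algorithm 1 raises all budgets together and freezes each core as soon as it passes.

```
Algorithm 1: Static budget assignment
1  A ← {1,…,m};  ℓ ← 0
2  while A is not empty:
3      find the least integer ℓ' ≥ ℓ such that, with q_k = ℓ'
       for all k in A, we have |q| ≤ Q and some i in A passes
4      if there is none, return "infeasible"
5      q_i ← ℓ';  ℓ ← ℓ';  remove i from A
6  add Q − |q| to the core removed last, and return q
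```

**Theorem 1.** *Algorithm 1 returns a static assignment under which all cores pass whenever one exists. It needs $O(m^2\log Q)$ single-core tests.*

*Proof.* After core $i$ is frozen, only budgets of at least $q_i$ are raised. By Lemma 4, core $i$ continues to pass.

Now let $q^*$ be feasible. We show by induction that $q_k\le q^*_k$ for frozen cores and $\ell\le q^*_k$ for $k\in A$. Let $j$ minimize $q^*_j$ over $A$. At level $q^*_j$, the vector of Line 3 is at most $q^*$ and agrees with it in entry $j$. So core $j$ passes by Lemma 4. Line 3 therefore succeeds with $\ell'\le q^*_j$, which preserves the invariant.

By Lemma 4, passing is monotone in the level while $|q|\le Q$. Each of the $m$ rounds can thus use binary search. ∎

## VI. Gain with One Partition per Core

Define

$$\Delta(\lambda)=\frac{(\lambda-1)(m-\lambda)}{\lambda(m-1)},\qquad g_m=1+\max_{2\le\lambda\le m}\Delta(\lambda).$$

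The maximum is at $\lambda=\max(2,\sqrt m)$. Hence $g_2=1$, $g_3=5/4$, and $g_m=2\sqrt m/(\sqrt m+1)$ for $m\ge4$.

**Theorem 2.** *With one partition per core, $H_s\le\lceil(g_mH_d+m)Q/(Q-m)\rceil$, and $G(m,1)=g_m$. If schedules are restricted to at most $N$ intervals, the supremum of this gain over $m$ is $2-1/N$.*

We first bound the credit that is lost by averaging a schedule.

**Lemma 5.** *Let $y=\sum_tq^t$, $T=|y|$ and $p=\sum_th_i(q^t,\lambda)$. Then $p-K_y(\lambda)\le(g_m-1)T$. If the schedule has $N$ intervals, then also $p-K_y(\lambda)\le(1-1/N)T$.*

*Proof.* We have $p\le\lambda y_i$ and $p\le T$. Each interval contributes at most $K_y(\lambda)$ to $p$. Thus $K_y(\lambda)\ge p/N$, which gives the second claim.

The first claim is immediate for $\lambda\ge m$. For $\lambda<m$ and any $x\le y_i$, concavity on $[1,m]$ gives

$$K_y(\lambda)\ge x+(\lambda-1)\frac{T-x}{m-1}.\tag{5}$$

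With $x=p/\lambda$, this becomes

$$p-K_y(\lambda)\le(\lambda-1)\frac{mx-T}{m-1}.$$

If $\lambda\ge2$, we use $x\le T/\lambda$ to obtain the bound $\Delta(\lambda)T$. If $\lambda<2$ and $y_i\le T/2$, we use $x\le T/2$ to obtain $\Delta(2)T$.

It remains to consider $\lambda<2$ and $y_i>T/2$. Every assignment satisfies $h_i(q,\lambda)\le q_i+(\lambda-1)(Q-q_i)$. This follows from the term $\lambda q_i$ if $q_i\le Q/2$, and from the term $K_q(\lambda)$ otherwise. Summing over periods and applying (5) with $x=y_i$ gives

$$p-K_y(\lambda)\le(\lambda-1)(T-y_i)\frac{m-2}{m-1}\le\Delta(2)T.\qquad∎$$

*Proof of Theorem 2.* **Upper Bound:** take an optimal schedule, so that $T=H_dQ$. By Lemma 2(b), each core has a price with $E_i+\lambda\mu_i\le p+Q$.

Add $(g_m-1)T$ to a largest entry of $y$. This raises $K_y(\lambda)$ by the same amount at every price, so by Lemma 5 each core has credit at least its $p$. Then add $Q$ to every entry, which raises every credit by at least $Q$. The resulting vector serves all cores, and Lemma 3 gives the bound. For $N$ intervals, replace $g_m$ by $2-1/N$.

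**Lower Bound:** there is nothing to prove for $m=2$ or $N=1$. Let $k$ divide $m-1$, and take a rational $\lambda$ with $k+1\le\lambda<m$. Split Cores $2,\dots,m$ into groups of size $k$, and split $H$ periods into one equal interval per group. Core 1 always has budget $Q/\lambda$, and the current group shares the rest evenly. Choose $H$ and $Q$ large, with all these quantities integral.

Let $T=HQ$ and $b=(1-1/\lambda)T/(m-1)$. Cores $2,\dots,m$ each run a transfer of size $b$, which fits. Core 1 runs $(T-\lambda b,b)$. At most $\lambda$ budgets are non-zero in any period, so its credit at price $\lambda$ is $Q$. Hence $H_d\le H$.

Now let $y=(H_s+1)q$ for an optimal static $q$. By (3), all entries of $y$ are at least $b$. By Lemma 3, some price $\lambda'$ satisfies

$$T-\lambda b+\lambda'b\le K_y(\lambda')\le|y|-(m-\lambda')b.$$

Thus $|y|\ge T+(m-\lambda)b$, that is, $H_s+1\ge(1+\Delta(\lambda))H$.

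Taking $k=1$ proves $G(m,1)\ge g_m$. Taking $m=Nk+1$ and $\lambda=k+1$ gives a schedule with $N$ intervals and $\Delta(\lambda)=(1-1/N)k/(k+1)$, which tends to $1-1/N$. ∎

The example of Section II is the case $m=4$, $k=1$, $\lambda=2$.

## VII. Gain with Multiple Partitions per Core

We now allow a schedule to follow changes in demand. By (3), every schedule still obeys

$$E_i+\mu_i\le H_dQ\ \text{ for all }i,\qquad\sum_i\mu_i\le H_dQ.\tag{6}$$

Our upper bounds use only these capacity constraints. Let $\Phi(s)=s-1-\ln s$ for $s\ge1$, so that $\Phi(\rho)=1$.

### A. Utilization Bounds

**Theorem 3.** *Let $0<u<1$, let $H\ge n$ be an integer, and put $T=(H-n+1)(Q-m)$. If*

$$E_i\le uT\ \text{ for all }i,\qquad\sum_i\mu_i\le(1-u+u\ln u)\,T,$$

*then $H_s\le H$. In particular, $H_s\le\lceil\rho H_dQ/(Q-m)\rceil+n-1$ and $G(m,n)\le\rho$.*

*Proof.* Measure demands in units of $uT$, so that $E_i\le1$ and $\sum_i\mu_i\le\Phi(1/u)$. Order the cores so that $\mu_1\ge\dots\ge\mu_m$. Set $B_0=1$, and let $B_i>B_{i-1}$ solve

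$$(B_i-B_{i-1})(1-1/B_i)=\mu_i.$$

The increments $d_i=B_i-B_{i-1}=\mu_i/(1-1/B_i)$ are non-increasing. Let $y=(1+d_1,d_2,\dots,d_m)$.

For core $i$, take $\lambda=B_i/d_i\ge i$. Then $\lambda y_i\ge B_i$ and $K_y(\lambda)\ge K_y(i)=B_i$. Moreover,

$$E_i+\lambda\mu_i\le1+B_i(1-1/B_i)=B_i.$$

Hence $y$ serves all cores.

Since $\Phi'(s)=1-1/s$ is increasing, $\Phi(B_i)-\Phi(B_{i-1})\le\mu_i$. Summing gives $|y|=B_m\le1/u$, which is $T$ slots, and Lemma 3 applies. The last claims follow from (6) with $u=1/\rho$, for which $1-u+u\ln u=u$. ∎

On small platforms, the threshold $1/\rho\approx0.318$ can be replaced by an exact value. Let $\varphi=(1+\sqrt5)/2$ and

$$\rho_m=1+\frac{\varphi\,(m-1)}{m-1+\varphi}.$$

**Theorem 4.** *Let $2\le m\le16$, with $H$ and $T$ as in Theorem 3. If $E_i+\mu_i\le T/\rho_m$ for all $i$ and $\sum_i\mu_i\le T/\rho_m$, then $H_s\le H$. In particular, $G(m,n)\le\rho_m$. The utilization bound $1/\rho_m$ cannot be increased, even for $n=1$.*

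The proof is in the Appendix. Some restriction on $m$ is necessary: $\rho_m$ tends to $\varphi^2\approx2.618$, and we now show that the gain tends to $\rho$.

### B. Proof of Tightness

**Theorem 5.** *For $n\ge3$,*

$$G(m,n)\ge2-\frac1m\qquad\text{and}\qquad G(m,n)\ge\rho-O\!\left(\frac{\log\log m}{\log m}\right).$$

*Moreover, if $m$ is unrestricted, the value $1-u+u\ln u$ in Theorem 3 cannot be increased for any $u$.*

We use classes of cores whose sizes grow rapidly. Each computation contains a few transactions. Under static budgets, these wait behind the many cores of the later classes. Under a schedule that concentrates the bandwidth on one core, they cost almost nothing.

**Construction:** fix a rational $s>1$ and a large integer $\kappa$. Put $R=\kappa^3$ and $\delta=(s-1)/\kappa$. For $k=0,\dots,\kappa$, class $k$ has $R^{2k}$ cores and parameters

$$b_k=1+k\delta,\qquad\lambda_k=R^{2k+1},\qquad\varepsilon_k=\frac{s}{\lambda_k},\qquad v_k=\frac{\delta\,(1-1/b_k)}{R^{2k}-R^{2k-1}}.$$

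Let $C$ be a scale. In class $k$, a *computation of length $a$* is the partition $(aC,a\varepsilon_kC)$. Core $i$ of class $k$ runs a computation of rational length $a_i\in[0,1]$, a transfer of size $v_kC$, and a computation of length $1-a_i$. Empty partitions are omitted.

We take $Q$ and $C/Q$ large and divisible enough for all counts to be integral. Constants in $O(\cdot)$ are uniform for bounded $s$. The total size of the transfers is $VC$, where $V$ is, up to a factor, a Riemann sum:

$$V=\frac1{1-1/R}\sum_{k=1}^\kappa\delta\,(1-1/b_k)=\Phi(s)+O(1/\kappa).$$

The computations add only $O(C/\kappa^2)$ transactions.

**Lemma 6.** *For any choice of the $a_i$, and with any additional cores, $(H_s+3)Q\ge sC$.*

*Proof.* Let $y=(H_s+3)q/C$ for an optimal static $q$, and suppose that $|y|<s$. Put $B_k=K_y(\lambda_k)$. Give a window of $W$ periods the weight $\theta=(W+1)/(H_s+3)$. The weights on each core sum to at most 1.

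Consider core $i$ of class $k$. By Lemma 2(b), a computation of length $a$ has a price with

$$a(1+\lambda\varepsilon_k)\le\theta K_y(\lambda).$$

If $\lambda\le\lambda_k$, then $\theta\ge a/B_k$. Otherwise $\theta\ge a(1+s)/s$. The computations thus have total weight at least $\min(1/B_k,1+1/s)$. As this cannot exceed 1, the minimum is $1/B_k$, and $B_k\ge1$.

For $k\ge1$, the transfer has weight at least $v_k/y_i$. Hence $B_k>1$, and $y_i\ge v_k/(1-1/B_k)$ for all $R^{2k}$ cores of the class. The entries of $y$ with ranks $R^{2k-1}+1,\dots,R^{2k}$ are therefore at least this large. They are counted in $B_k$ but not in $B_{k-1}$, so

$$(B_k-B_{k-1})(1-1/B_k)\ge\delta\,(1-1/b_k).$$

This inequality would fail if $B_{k-1}\ge b_{k-1}$ and $B_k<b_k$. Since $B_0\ge1=b_0$, induction gives $|y|\ge B_\kappa\ge s$, a contradiction. ∎

*Proof of Theorem 5.* **Utilization Bound:** take $s$ slightly above $1/u$, and let $H$ be least with $T\ge(C+1)/u$. Then $E_i\le uT$, and $\sum_i\mu_i/T\le u\Phi(s)+O(1/\kappa)$. The latter bound can be made arbitrarily close to $1-u+u\ln u$. Yet $HQ/C\to1/u<s$ as $Q$ and $C/Q$ grow, so $H_s>H$ by Lemma 6.

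**Limit of the Gain:** choose $s=\rho-O(1/\kappa)$ such that $V\le1$. Let $a_iC$ be the total size of the transfers on cores before $i$. We build a schedule as follows.

- Each core of class $k$ permanently holds budget $\kappa\varepsilon_kQ$. These budgets total $O(Q/\kappa)$.
- A further $Q/\kappa$ is shared by any additional cores, each running $(1,1)$. If there are none, it is assigned arbitrarily.
- The remainder is $(1-\eta)Q$ with $\eta=O(1/\kappa)$. It is always given whole to one core.

At price $1/(\kappa\varepsilon_k)$, a core of class $k$ has credit at least $(1-\eta)Q$ in every period, whichever core holds the remainder. A computation of length $a$ is worth $aC(1+1/\kappa)$ at this price. It therefore fits in $a\sigma$ periods, where

$$\sigma=\frac{(1+1/\kappa)\,C}{(1-\eta)\,Q}.$$

Give the remainder to core $i$ from time $a_i\sigma$ to $(a_i+v_k)\sigma$. These windows are disjoint, and each transfer fits in its window. Hence

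$$H_d\le(1+\max_kv_k)\,\sigma=(1+O(1/\kappa))\,C/Q.$$

With Lemma 6, the gain is at least $\rho-O(1/\kappa)$. The classes use at most $2\kappa^{6\kappa}$ cores, so we can take $\kappa=\Omega(\log m/\log\log m)$.

**Bound for Every $m$:** let core $i$ run $((i-1)C/m,0)$, a transfer of size $C/m$, and $((m-i)C/m,0)$. Give budget $Q-m+1$ to each core in turn, and budget 1 to the others. A partition without transactions then has credit $Q$ at price $Q$, so $H_d\le C/(Q-m+1)$ for suitably divisible $C$.

Under static budgets, some core has $q_i\le Q/m$. Its transfer takes at least $C/Q$ periods, and its other partitions take at least $(1-1/m)C/Q$. ∎

In the last system, one transfer is about $m$ times slower under static budgets. Our constant bounds thus concern the major cycle, and do not extend to the windows of individual partitions.

## VIII. Scenario: Static Budgets for IMA Partitions

Table I evaluates the bounds, rounded to three decimals.

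**Table I. Gain and static utilization bound.**

| $m$ | 2 | 3 | 4 | 8 | 12 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Gain, $n=1$ (exact) | 1 | 1.250 | 1.333 | 1.478 | 1.552 | 1.600 | 2 |
| Gain, $n\ge3$ (lower bound) | 1.500 | 1.667 | 1.750 | 1.875 | 1.917 | 1.938 | 3.146 |
| Gain, any $n$ (upper bound) | 1.618 | 1.894 | 2.051 | 2.314 | 2.411 | 2.460 | 3.146 |
| Utilization bound (exact) | 0.618 | 0.528 | 0.488 | 0.432 | 0.415 | 0.406 | 0.318 |

**System Parameters:** the experiments in [1] use $Q=41666$, $H=128$ and $n=4$. Take eight cores, and suppose that each $(E_i+\mu_i)/(HQ)$ and the memory utilization $\sum_i\mu_i/(HQ)$ are at most 42%. Theorem 4, including its rounding terms, then guarantees that Algorithm 1 succeeds.

**Choice of Baseline:** the static uneven heuristic of [1] makes $q_i$ proportional to $\mu_i/(E_i+\mu_i)$. Take $k^2+1$ cores, $k\ge2$, with one partition each and $E_i+\mu_i=C$. Let $\mu_1=C/k$, and let $\mu_i=C/k^2$ otherwise. The heuristic gives $q_1=Q/(k+1)$, and $q_1/k$ to every other core. Then

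$$K_q(\lambda)\le q_1\Big(1+\frac{\lambda-1}k\Big),\qquad E_1+\lambda\mu_1=C\Big(1+\frac{\lambda-1}k\Big).$$

By Lemma 2(b), Core 1 needs at least $(k+1)C/Q-1$ periods. Theorem 3 with $u=1/5$ gives $H_s\le\lceil5C/(Q-m)\rceil$. The heuristic can thus lose a factor $\Omega(\sqrt m)$ against the static optimum. For large $m$, this is more than any memory schedule can gain over that optimum.

## IX. Related Work

Timing analyses for budget-based regulation [2] were developed for static budgets by Yao et al. [3], and with explicit knowledge of all budgets by Mancuso et al. [4]. The closest work is [1], from which we take the stall curves, their envelopes and the IMA setting. It analyzes a given schedule and leaves optimality outside its scope.

A second line of work chooses the budgets. Awan et al. [5] study uneven per-server budgets for IMA. Sun et al. [6] co-allocate tasks, cache and bandwidth through integer programming and heuristics. Bondar et al. [7] compute dynamic allocations by optimal control, and compare them experimentally with an even static split. Huang et al. [8] prove a constant speedup factor in a different setting, with sporadic tasks and priority-based access to the shared resource. We are not aware of earlier tight bounds on the ratio between optimal static and optimal dynamic budgets.

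Several of our tools are classical. The form of Theorems 3 and 4 follows Liu and Layland [9]. Lemma 2 is Lagrangian duality for the stall maximization of [1]. Lemma 1 uses a standard formula for the sum of the largest entries of a vector [10]. Algorithm 1 adapts progressive filling for max-min fairness [11], and the first step in the Appendix is the usual Knaster–Kuratowski–Mazurkiewicz argument. The constant $\rho$ also arises in streaming submodular maximization [12].

## X. Conclusion

We bounded what a memory schedule can gain over optimal static budgets in the model of [1], when partitions share a deadline. With one partition per core, the gain is exactly $g_m$, and it is attained by rotating the bandwidth among the competitors of one core. With three or more partitions per core, it tends to $\rho\approx3.146$ as $m$ grows and never exceeds this value. We have not determined $G(m,n)$ for fixed $m$ and $n\ge2$, or its limit for $n=2$.

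## Appendix

*Proof of Theorem 4.* Rescale so that $T=\rho_m$, and hence $\sum_i\mu_i\le1$. By Lemma 3, it suffices to find a point of $\Sigma=\{y\ge0:|y|=T\}$ that serves all cores. We may raise each $E_i$ to $1-\mu_i$. Core $i$ is then served when $1+(\lambda-1)\mu_i\le h_i(y,\lambda)$ for some price.

Put $\nu=m-1$, $\gamma=1/\varphi$, $c=\varphi/(\nu+\varphi)$ and $z=\nu c$. We use the identities

$$T=1+z,\qquad\gamma z=1-c,\qquad T-c=\varphi z,\qquad\gamma^2=1-\gamma.$$

**Step 1: a point that serves no core.** Suppose that no point of $\Sigma$ serves all cores. The set of points that serve core $i$ is non-empty, since it contains the point with $y_i=T$. It is closed, since the admissible prices are bounded. Let $D_i(y)$ be the distance from $y$ to this set.

By Brouwer's theorem, the continuous map $y\mapsto T\,D(y)/|D(y)|$ has a fixed point $y\in\Sigma$. If $D_i(y)=0$, then $y_i=0$, but such a point cannot serve core $i$. Hence $y$ has positive entries and serves no core.

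**Step 2: lower bounds on the demands.** Order the cores so that $y_1\ge\dots\ge y_m$. Price 1 shows that $y_1<1$, so $y_2+\dots+y_m>z$. Choose $a\in(0,y_2)$ such that the numbers

$$x_j=\min(y_{j+1},a),\qquad j=1,\dots,\nu,$$

sum to $z$. Then $c\le a=x_1<1$. Let $J\ge2$ be the number of entries of $y$ that are at least $a$. For $\lambda\ge J$, we have $K_y(\lambda)=1+K_x(\lambda-1)$.

At price $J$, Core 1 has credit $1+(J-1)a$. It is not served, so $\mu_1>a$. For the other cores, we claim that for every $s>0$,

$$(s+1)x_j\le1+K_x(s)\quad\Longrightarrow\quad\mu_{j+1}>x_j-\frac{1-x_j}s.\tag{7}$$

The premise holds for $s=J-1$, and the conclusion strengthens as $s$ grows. We may therefore assume $s\ge J-1$. Then $h_{j+1}(y,s+1)\ge(s+1)x_j$, and (7) follows because core $j+1$ is not served.

**Step 3: comparison with a tangent.** The function $\psi(x)=xz/(T-x)$ is convex on $[0,T)$. Its tangent at $c$ is

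$$\ell(x)=\gamma c+(\gamma+\gamma^2/\nu)(x-c).$$

Let $f(\theta)=(\sqrt\gamma-\sqrt\theta)^2/(1-\theta)$ for $\theta<\gamma$, and $f(\theta)=0$ otherwise. We show that

$$\mu_{j+1}>\ell(x_j)-(a-c)\,f(j/\nu).\tag{8}$$

If $x_j\le T/m$, apply (7) with $s=T/x_j-1\ge\nu$. This gives $\mu_{j+1}>\psi(x_j)\ge\ell(x_j)$.

Otherwise, put $d=x_j-c$. Then $\nu d>1-x_j>0$, and $j<\nu$ because $x_\nu\le c$. Define $\theta$, $\tau>0$ and $s$ by

$$\theta=\frac j\nu,\qquad1+\tau=\frac{\nu d}{1-x_j},\qquad s=j+\frac{\nu-j}{1+\tau}.$$

The concave function $t\mapsto K_x(t)-tx_j$ is non-negative at $j$ and equals $-\nu d$ at $\nu$. At $s$, it is therefore at least $-(1-x_j)$. So (7) applies, and gives

$$x_j-\mu_{j+1}<\frac{1-x_j}s=\frac d{1+\theta\tau}.$$

Since $\gamma^2c=\gamma(1-c)/\nu=\gamma d/(1+\tau)+\gamma d/\nu$, we also have

$$x_j-\ell(x_j)=\gamma^2c+\gamma^2\Big(1-\frac1\nu\Big)d\ge d\Big(\frac\gamma{1+\tau}+1-\gamma\Big).$$

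Subtract, and put $p=(1+\tau)/(1+\theta\tau)\ge1$:

$$\frac{\ell(x_j)-\mu_{j+1}}d<\frac1{1+\theta\tau}-\frac\gamma{1+\tau}-(1-\gamma)=\frac{\gamma+\theta-\theta p-\gamma/p}{1-\theta}.$$

The last numerator equals $(p-1)(\gamma/p-\theta)$, so it is non-positive for $\theta\ge\gamma$. It is always at most $(\sqrt\gamma-\sqrt\theta)^2$, by the AM–GM inequality. As $d\le a-c$, this proves (8).

**Step 4: summation.** The function $f$ is non-increasing, because the derivative of $(\sqrt\gamma-t)/\sqrt{1-t^2}$ has the sign of $t\sqrt\gamma-1$. Since $\nu\le15$, we have $f(j/\nu)\le f(j/15)$. The non-zero values $f(1/15),\dots,f(9/15)$ are at most

$$0.299,\ 0.205,\ 0.144,\ 0.100,\ 0.066,\ 0.040,\ 0.020,\ 0.007,\ 0.001,$$

whose sum is below 1. Adding $\mu_1>a$ to the inequalities (8) yields

$$\sum_i\mu_i>a+\gamma z-(a-c)=1,$$

a contradiction. Hence some point of $\Sigma$ serves all cores, and $H_s\le H$. The bound on the gain follows from (6).

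**Step 5: tightness.** Let $\mu_1=c$, let $\mu_i=\psi(c)=\gamma c$ for $i\ge2$, and let $E_i=1-\mu_i$. Then $\sum_i\mu_i=1$. Suppose that $y$ serves all cores and $|y|<T$.

For $i\ge2$, the price satisfies $1+(\lambda-1)\psi(c)<T$, so $\lambda<T/c$. Hence

$$y_i\ge\mu_i+\frac{1-\mu_i}\lambda>\mu_i+(1-\mu_i)\frac cT=c.$$

Also $y_1\ge\mu_1=c$. The price of Core 1 then satisfies

$$1+(\lambda-1)c\le K_y(\lambda)\le|y|-(m-\lambda)c.$$

This gives $|y|\ge1+\nu c=T$, a contradiction.

Finally, multiply these demands by a large $C$ and round them down, which changes each by a factor $1-o(1)$. By homogeneity and the converse in Lemma 3, the resulting system has $(H_s+1)Q\ge(\rho_m-o(1))C$. No utilization bound above $1/\rho_m$ is therefore valid. ∎
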